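\documentclass[3p, preprint]{elsarticle}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Jopt}{\mathcal{J}^{*}}
\newcommand{\Jbl}{\mathcal{J}^{\circ}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\Cd}{\mathcal{C}_d}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}
\title{The Price of Ignoring Head-of-Line Deadlines\\ in Power Control for Packet Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the streaming model of Master and Bambos, a transmitter empties a buffer of $B$ packets over a known finite-state Markov channel. Each packet gets $D$ attempts, and costs are charged for backlog, for power, and for dropped packets ($\Cd$ each). Under fixed interference, the optimal policy either ``gives up'' or ``tries harder'' as a deadline approaches. We ask how much this reaction is worth. We compare the optimal cost $\Jopt$ with the least cost $\Jbl$ of a policy that sees the backlog and the interference but not the residual deadline. For fixed or independent interference we find the exact worst case for every $D$. In the give-up regime, the supremum of $\Jbl/\Jopt$ over all deadlines is an explicit constant, approximately $1.114$. In the try-harder regime the ratio is unbounded and obeys a sharp power law. We then construct deadline-blind policies which show that
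\[
\Jbl\le \tfrac{2e}{e-1}\,\Jopt+\sqrt{2B\Cd\Jopt}
\]
for every Markov channel, buffer size, and deadline. The constant under the square root is best possible. We do not determine the best leading constant in general, but we find it exactly for a single packet with no drop cost. It is given by a variational formula and lies between $1.372$ and $1.375$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A wireless streaming system cannot retransmit one packet indefinitely, because the packets behind it are also time-sensitive. A simple remedy is to limit the number of attempts for the head-of-line (HOL) packet. The number of attempts that remain then becomes part of the state, and an optimal transmitter adapts its power to it.

Master and Bambos \cite{MB} determined the direction of this adaptation under fixed interference. Depending on the sign of one quantity, the optimal power falls (the transmitter ``gives up'') or rises (it ``tries harder'') as the deadline approaches. They also proposed two heuristics, only one of which reacts to the deadline. In their simulations the two had almost the same total cost.

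This raises a question which monotonicity does not answer: how much can a transmitter lose by never looking at the residual deadline? Such a transmitter needs a table with no deadline coordinate, and its power controller can be separated from the retransmission protocol. In this paper we bound its loss uniformly over channels and deadlines.

\subsection{Related Work}

The model, the two regimes, and the scalar recursion used in Section~\ref{sec:illustrative} are from \cite{MB}, where the heuristics are evaluated by simulation only. Farrokh et al.\ \cite{FKS} proved monotonicity results for power control with drop penalties. Jabi et al.\ \cite{Jabi} used dynamic programming to allocate power across the rounds of truncated hybrid ARQ. Our concern is the worst-case value of such adaptation.

The closest guarantees come from pricing. D\"utting et al.\ \cite{DFK} showed that dynamic prices earn at most $2-1/n$ times as much as a static price when one good is offered to $n$ independent, identically distributed buyers, and that this is tight. On a memoryless channel, the savings of a packet in the try-harder regime can be read as such a revenue. Proposition~\ref{prop:harder} replaces their linear bound by the exact curve for bounded prices, and their bound is its tangent at zero revenue. A guarantee on savings does not control the ratio of costs, and it says nothing in the give-up regime, where no policy has positive savings. Static prices have also been analyzed in queues \cite{BE}, where the ignored variable is the queue length.

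For cost minimization, Livanos and Mehta \cite{LM} compared single thresholds with a prophet for independent, identically distributed costs. For a broad class of distributions they obtained tight factors that are polylogarithmic in the horizon. Berker et al.\ \cite{Berker} showed that the value of recall in general decision problems can be unbounded. Our benchmark is the optimal causal policy, and our bounds do not grow with the horizon. They also allow correlated interference, which couples the packets: the time at which one packet leaves affects the channel seen by all later ones. We know of no earlier guarantee of this kind for the model of \cite{MB}.

Several of our tools are borrowed. Passing from an extremal recursion to a differential equation follows the work of Hill and Kertz on prophet inequalities \cite{HK82,Kertz}. Random thresholds are standard in ski rental \cite{KMMO}. The square root in our main bound is the same one that appears, for small costs, in the prophet inequality for bounded dependent sequences \cite{HK83}. Section~\ref{ssec:single} represents a value function as an expected running minimum of indices, an idea from the theory of Gittins indices and optimal stopping \cite{Weber,CST}.

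\subsection{Contributions}

Let $\Jopt$ be the optimal cost and $\Jbl$ the least cost of a deadline-blind policy. As in the analysis of \cite{MB}, there are no arrivals, the channel law is known, and the current interference is observed.
\begin{enumerate}
\item For memoryless channels we find the exact worst-case loss in each regime, for every $D$. In the give-up regime the worst ratio over all $D$ is approximately $1.114$. In the try-harder regime it is unbounded for every $D\ge2$ (Propositions~\ref{prop:giveup}--\ref{prop:harder}).
\item For every Markov channel and all $B$ and $D$, we prove $\Jbl\le\frac{2e}{e-1}\Jopt+\sqrt{2B\Cd\Jopt}$ (Theorem~\ref{thm:main}). The coefficient of the second term cannot be reduced, however much the first is increased (Proposition~\ref{prop:sqrt}).
\item For $B=1$ and $\Cd=0$ we determine the exact supremum of $\Jbl/\Jopt$ over all Markov channels and deadlines (Theorem~\ref{thm:single}).
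\end{enumerate}
These guarantees concern the best deadline-blind policy. We make no claim about the particular heuristics of \cite{MB}.

\subsection{Paper Outline}

Section~\ref{sec:model} states the model, and Section~\ref{sec:illustrative} solves the memoryless case. Section~\ref{sec:algorithm} constructs a deadline-blind scheme for Markov channels. Section~\ref{sec:performance} proves its guarantee and examines how far the constants can be improved. Section~\ref{sec:conclusions} concludes.

\section{System Model and Optimal Control\label{sec:model}}

\subsection{Channel, Dynamics, and Costs}

The interference $i_t\in\{1,\dots,I\}$, $t\ge 0$, is an exogenous Markov chain with transition matrix $P$ and initial distribution $\nu$. For a function $f$ of the state we write $Pf(i)=\sum_jP_{ij}f(j)$. In each slot the transmitter observes $i_t$ and chooses a power $p$ from a finite set $\Pcal\subset[0,\infty)$. The attempt succeeds with probability $s(p,i_t)$, which is non-decreasing in $p$. Given $p$ and $i_t$, the outcome is independent of the past and of the future interference.

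The buffer initially holds $B$ packets. We call the HOL packet ``packet $b$'' when the backlog is $b$. It leaves at its first success, or is dropped after $D$ failures. Each slot with backlog $b\ge1$ costs $\Cb(b)+\Cp(p)$, where both functions are non-negative and non-decreasing. Each drop costs $\Cd\ge0$. It is convenient to write the slot cost as $h_b+c(p)$, where
\[
h_b=\Cb(b)+\Cp(\min\Pcal),\qquad c(p)=\Cp(p)-\Cp(\min\Pcal).
\]
We refer to $h_b$ as the holding cost and to $c(p)$ as the power cost.

\subsection{Optimal and Deadline-Blind Control}

Let $d$ be the number of attempts left. The optimal cost-to-go satisfies
\[
\Jcal(b,d,i)=h_b+\min_{p\in\Pcal}\Big\{c(p)+\sum_jP_{ij}\big[s(p,i)\Jcal(b-1,D,j)+(1-s(p,i))\Jcal(b,d-1,j)\big]\Big\},
\]
with $\Jcal(0,\cdot,\cdot)=0$ and $\Jcal(b,0,i)=\Cd+\Jcal(b-1,D,i)$. We set $\Jopt=\sum_i\nu_i\Jcal(B,D,i)$.

\begin{definition}
A policy is deadline-blind if its power is a function $\pi(b,i)$ of the backlog and the current interference. The least expected total cost of such a policy is $\Jbl$.
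\end{definition}

A blind policy may be designed with knowledge of $D$, and its packets are still dropped after $D$ failures. It only lacks the counter $d$.

\section{An Illustrative Case\label{sec:illustrative}}

In this section the channel is \emph{memoryless}: $P_{ij}=\nu_j$ for all $i,j$. This includes fixed interference. Each packet then faces the same channel law, and the problem separates over packets.

Fix $b$. An \emph{action} $a$ assigns a power to each interference state. It has mean slot cost $u_a=h_b+\sum_i\nu_ic(a(i))$ and failure probability $\omega_a=1-\sum_i\nu_is(a(i),i)$. Write $[\omega]=1+\omega+\dots+\omega^{D-1}$. The optimal cost of packet $b$ is $V_D$ and its best blind cost is $S$, where
\begin{equation}\label{eq:scalar}
V_0=\Cd,\qquad V_d=\min_a\{u_a+\omega_aV_{d-1}\},\qquad S=\min_a\{u_a[\omega_a]+\omega_a^D\Cd\}.
\end{equation}
Summing $V_D$ and $S$ over $b$ gives $\Jopt$ and $\Jbl$. In the notation of \cite{MB}, put $T_b(0)=V_1-V_0$. Packet $b$ is in the \emph{give-up regime} if $T_b(0)\ge0$ and in the \emph{try-harder regime} if $T_b(0)\le0$.

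\subsection{Numerical Results}

Take the example of \cite{MB}, with $\Pcal=\{2,4,6\}$, $s=1-e^{-p/2}$, $\Cb(b)=b$, $\Cp(p)=p$, and $D=5$. For $b=20$ and $\Cd=1$ the optimal policy gives up, passing through all three power levels. Nevertheless $V_D$ and $S$ both equal $27.36$ to two decimals. For $b=1$ and $\Cd=100$ it tries harder, and the costs are $V_D\approx4.84$ and $S\approx5.39$.

\subsection{Theoretical Results}

The worst cases of the two regimes differ in the same direction. Giving up can only save a small fraction of the cost, whereas trying harder can save almost all of it.

\begin{definition}
For a given $D$, let $w_0=0$ and $w_d=\min_{0\le\omega\le1}\{1/[\omega]+\omega w_{d-1}\}$ for $1\le d\le D$. Set $\rho_D=1/w_D$.
\end{definition}

Taking $\omega=0$ shows that $\rho_D\ge1$. For example, $\rho_2=1/(\sqrt2-\frac12)\approx1.094$ and $\rho_3\approx1.105$.

\begin{proposition}\label{prop:giveup}
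On a memoryless channel, a packet in the give-up regime satisfies $S-\Cd\le\rho_D(V_D-\Cd)$. If all packets are in this regime, then $\Jbl\le\rho_D\Jopt$. For all $B$ and $D$, the ratio $\rho_D$ is attained with fixed interference and $\Cd=0$.
\end{proposition}
\begin{proof}
Let $u_a'=u_a-(1-\omega_a)\Cd$, which is non-negative in this regime. By \eqref{eq:scalar},
\[
S-\Cd=\min_au_a'[\omega_a]\ge0,\qquad V_d-\Cd=\min_a\{u_a'+\omega_a(V_{d-1}-\Cd)\}.
\]
Thus $u_a'\ge(S-\Cd)/[\omega_a]$ for every $a$, and induction gives $V_d-\Cd\ge(S-\Cd)w_d$. Since $\rho_D\ge1$, we also have $S\le\rho_DV_D$, which can be summed over $b$.

For equality, take $\Cd=0$, $\Cb\equiv1/D$, and $\Cp(p)=p$. For each $d$ choose a minimizer $\omega$ in the definition of $w_d$, and provide the power level $1/[\omega]-1/D$ with success probability $1-\omega$. The success probability increases with the power. Each packet has $S=1$ and $V_D=w_D$.
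\end{proof}

\begin{proposition}\label{prop:limit}
Let $x_*>0$ and $w_*$ be defined by
\[
\int_0^{x_*}\frac{x\coth x-1}{x^2}\,dx=\frac12,\qquad
w_*=\frac12\Big(1+\coth x_*-\frac{x_*}{\sinh^2x_*}\Big).
\]
Then $\sup_D\rho_D=\lim_{D\to\infty}\rho_D=1/w_*$. Numerically, $x_*\approx1.577$ and $1/w_*\approx1.114$.
\end{proposition}
\begin{proof}
The integrand is positive and its integral over $(0,\infty)$ diverges, so $x_*$ is well defined. Let $\phi(x)=2x/(1-e^{-2x})=x+x\coth x$, with $\phi(0)=1$. For a bounded control $x(t)\ge0$ on $[0,1]$, consider
\begin{equation}\label{eq:ode}
w'=\phi(x)-2xw,\qquad w(0)=0.
\end{equation}
Holding $x$ constant for a time $1/D$ maps $w$ to $1/[\omega]+\omega w$, where $\omega=e^{-2x/D}$. These maps are non-decreasing in $w$. Hence $1/\rho_D$ is the infimum of $w(1)$ over controls that are constant on each of $D$ equal intervals.

Since $\phi''(x)/2=(x\coth x-1)/\sinh^2x>0$, the function $\phi'/2$ increases from $1/2$ to $1$. For $0\le w<1$ let $M(w)=\min_{x\ge0}\{\phi(x)-2xw\}$. If $w\le1/2$ then $M(w)=1$. If $w=\phi'(x)/2$ then $M(w)=\phi(x)-x\phi'(x)=x^2/\sinh^2x$. As $w_*=\phi'(x_*)/2$,
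\[
\int_0^{w_*}\frac{dw}{M(w)}=\frac12+\int_0^{x_*}\frac{x\coth x-1}{x^2}\,dx=1.
\]
Every solution of \eqref{eq:ode} has $w'\ge M(w)>0$ while $w<1$. It therefore reaches $w_*$ by time $1$ and never falls below it again, so $\rho_D\le1/w_*$. The control that attains $M(w)$ at all times is continuous and gives $w(1)=w_*$. Approximating it uniformly by step controls shows that $\rho_D\to1/w_*$.
\end{proof}

\begin{proposition}\label{prop:harder}
On a memoryless channel with $\Cd>0$, a packet in the try-harder regime satisfies $S\le\Cd$ and
\begin{equation}\label{eq:power}
V_D/\Cd\ \ge\ (S/\Cd)^{2-1/D}.
\end{equation}
For every $D$ and every $S\in(0,\Cd]$, equality is attained with fixed interference and two power levels.
\end{proposition}
\begin{proof}
Scale so that $\Cd=1$. If $u_a+\omega_a\le1$, the iterates of $v\mapsto u_a+\omega_av$ from $v=1$ are non-increasing, so $S\le u_a+\omega_a$. This applies to the action that attains $V_1$, and gives $S\le V_1\le1$.

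Let $z=S^{1/D}$. We claim that $u_a+\omega_av\ge zv$ for every $a$ and every $v\in[0,S]$. This is clear if $\omega_a\ge z$. If $\omega_a<z$, then
\[
u_a\ge\frac{z^D-\omega_a^D}{[\omega_a]}
=(z-\omega_a)\frac{\sum_{j=0}^{D-1}z^{D-1-j}\omega_a^j}{\sum_{j=0}^{D-1}\omega_a^j}
\ge(z-\omega_a)z^{D-1}\ge(z-\omega_a)v.
\]
Induction now gives $V_d\ge Sz^{d-1}$, and $d=D$ is \eqref{eq:power}.

For equality, take $\Cb\equiv0$, $\Pcal=\{0,S\}$, $\Cp(p)=p$, and success probabilities $1-z$ and $1$. Both blind policies cost $S$. Using zero power until the last attempt, and then power $S$, costs $z^{D-1}S$.
\end{proof}

In this example $S/V_D\to\infty$ as $S\to0$, for every $D\ge2$. Applying Bernoulli's inequality to \eqref{eq:power} gives $\Cd-V_D\le(2-1/D)(\Cd-S)$, which is the single-good bound of \cite{DFK}.

\section{Deadline-Blind Power Control Algorithm\label{sec:algorithm}}

We return to a general Markov channel, where the packets cannot be treated separately. Our scheme has two parts. A power floor limits the number of drops. Above the floor, the power is chosen by solving an auxiliary problem with no deadlines.

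\subsection{A Power Floor}

Fix a price $q>0$ and define
\[
p_q(i)=\min\argmax_{p\in\Pcal}\{q\,s(p,i)-c(p)\},\qquad \Pcal_q(i)=\{p\in\Pcal:p\ge p_q(i)\}.
\]
For $p\in\Pcal_q(i)$, the \emph{excess power cost} is $c_q(p,i)=c(p)-c(p_q(i))\ge0$. For $x\ge0$ let
\[
G_i(x)=\max_{p\in\Pcal_q(i)}\{x\,s(p,i)-c_q(p,i)\}.
\]
The function $G_i$ is convex, non-decreasing, and $1$-Lipschitz, and $G_i(0)=0$. We omit the index $i$ from relations that are read state by state.

\subsection{Replacing Deadlines by Discard Fees}

Let $\eta_b=h_b/2$ and $Q_b=D\eta_b$, with $\eta_0=Q_0=0$. In the auxiliary problem the holding cost is $\eta_b$ and there are no deadlines, but packet $b$ may be discarded instantly for the fee $Q_b$. Formally, $\Phi_0=0$ and $\Phi_b$ is the least non-negative solution of
\begin{align}
\Phi_b(i)&=\min\{Q_b+\Phi_{b-1}(i),\ N_b(i)\},\label{eq:Phi}\\
N_b(i)&=\eta_b+\min_{p\in\Pcal_q(i)}\big\{c_q(p,i)+s(p,i)P\Phi_{b-1}(i)+(1-s(p,i))P\Phi_b(i)\big\}.\nonumber
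\end{align}
The right side of \eqref{eq:Phi} is continuous and monotone in $\Phi_b$, and it is bounded above. Iteration from zero therefore converges to this solution. The right side is also monotone in $\eta_b$, $Q_b$, and $\Phi_{b-1}$, so induction on $b$ gives
\begin{equation}\label{eq:increments}
0\le\Phi_b-\Phi_{b-1}\le Q_b.
\end{equation}
Put $\lambda_b=P(\Phi_b-\Phi_{b-1})$, and set $\lambda_0=N_0=0$. Writing $Q_{k,b}=Q_{k+1}+\dots+Q_b$, we have
\begin{equation}\label{eq:unrolled}
0\le\lambda_b\le Q_b,\qquad N_b=\eta_b+P\Phi_b-G(\lambda_b),\qquad \Phi_b=\min_{0\le k\le b}\{Q_{k,b}+N_k\}.
\end{equation}

\begin{definition}
If $D\ge4$, the deadline-blind policy $\pi_q$ is
\[
\pi_q(b,i)=\min\argmax_{p\in\Pcal_q(i)}\{\lambda_b(i)\,s(p,i)-c_q(p,i)\}.
\]
If $D\le3$, it is $\pi_q(b,i)=p_q(i)$.
\end{definition}

The system \eqref{eq:Phi} has $BI$ unknowns, whatever the value of $D$. The policy depends on $q$ only through the floor $p_q$, which is piecewise constant in $q$.

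\section{Performance Evaluation\label{sec:performance}}

Our evaluation is analytic. Throughout, $\kappa=2e/(e-1)\approx3.164$. We write $\Jopt=H+W+L$, where $H$, $W$, and $L$ are the expected holding, power, and drop costs of a fixed optimal policy.

\subsection{A Guarantee for Every Markov Channel}

We first show that the auxiliary problem is no more expensive than the original one.

\begin{proposition}\label{prop:lower}
For every $q>0$, $\sum_i\nu_i\Phi_B(i)\le H+W$.
\end{proposition}
\begin{proof}
Given $p\in\Pcal$, the power $p'=\max\{p,p_q(i)\}$ has $c_q(p',i)\le c(p)$ and $s(p',i)\ge s(p,i)$. Since $\Phi_{b-1}\le\Phi_b\le N_b$,
\[
\Phi_b(i)\le\eta_b+c(p)+s(p,i)P\Phi_{b-1}(i)+(1-s(p,i))P\Phi_b(i).
\]
Apply this in each slot of the optimal policy, and apply $\Phi_b\le Q_b+\Phi_{b-1}$ at each drop. Telescoping gives
\[
\sum_i\nu_i\Phi_B(i)\le \frac H2+W+\Ebb\sum_{b\text{ dropped}}Q_b.
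\]
A dropped packet $b$ has spent $D$ slots at the HOL, at a holding cost of $2Q_b$. The last term is therefore at most $H/2$.
\end{proof}

The converse comparison is the main step. The real transmitter cannot discard a packet, so it loses something in each slot in which the auxiliary controller would do so. We show that this loss is at most a fraction $1/D$ of the expected fall in $\Phi$ that remains before the packet leaves.

\begin{proposition}\label{prop:upper}
For every $q>0$, the expected sum of the holding and excess power costs of $\pi_q$ is at most $\kappa(H+W)$.
\end{proposition}
\begin{proof}
If $D\le3$, there is no excess power, and the holding cost is at most $3\sum_bh_b\le3H$. Assume that $D\ge4$, and fix $b\ge1$. Let $\bar s(i)$ and $\bar c(i)$ be the success probability and excess power cost of $\pi_q(b,i)$, so that $G(\lambda_b)=\bar s\lambda_b-\bar c$.

\emph{Step 1: the loss in one slot.} For $0\le k<b$ define
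\[
E_k=Q_{k,b}+\Phi_k-\Phi_b,\qquad m_k=PE_k+G(\lambda_b)-G(Q_k).
\]
By \eqref{eq:increments},
\begin{equation}\label{eq:E}
E_k+\Phi_b-\Phi_{b-1}\ge Q_b,\qquad\text{and hence}\qquad PE_k+\lambda_b\ge Q_b.
\end{equation}
Because $G$ is non-decreasing and $1$-Lipschitz, it follows that
\begin{equation}\label{eq:m}
m_k\ge Q_b-\max\{\lambda_b,Q_k\}\ge0.
\end{equation}
The loss is $\ell=N_b-\Phi_b\ge0$. At a state where $\ell>0$, we have $\Phi_b=Q_{k,b}+N_k$ for some $k<b$. For this $k$, \eqref{eq:unrolled} gives
\begin{equation}\label{eq:loss}
\ell=\eta_b-\eta_k-PE_k-G(\lambda_b)+G(\lambda_k)\le\eta_b-\eta_k-m_k.
\end{equation}
Similarly, for any $k$ and any state there is $j\le k$ with $\Phi_k=Q_{j,k}+N_j$. Since $\lambda_j\le Q_k$,
\begin{equation}\label{eq:drift}
\Phi_k\ge Q_{j,k}+P\Phi_j-G(Q_k)\ge P\Phi_k-G(Q_k).
\end{equation}

\emph{Step 2: the remaining fall in $\Phi$.} Let
\[
R_0=\Phi_{b-1},\qquad R_d=\bar s\,P\Phi_{b-1}+(1-\bar s)PR_{d-1}.
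\]
If packet $b$ has $d\ge1$ attempts left in state $i$, then $R_d(i)$ is the expected value of $\Phi_{b-1}$ in the slot after it leaves under $\pi_q$. Put $y_d=\Phi_b-R_d$ and, for $d\ge1$, $z_d=\bar c+(1-\bar s)Py_{d-1}$. Then
\begin{equation}\label{eq:yz}
P\Phi_b-R_d=\bar s\lambda_b+(1-\bar s)Py_{d-1}=G(\lambda_b)+z_d,
\qquad y_d=\eta_b-\ell+z_d.
\end{equation}
We prove by induction on $d$ that, in every state,
\begin{equation}\label{eq:invariant}
y_d\ge0\qquad\text{and}\qquad y_d+E_k\ge Q_b-Q_k\quad\text{for all }k<b.
\end{equation}
For $d=0$ this follows from \eqref{eq:increments} and \eqref{eq:E}. Suppose it holds for $d-1$, so that $z_d\ge0$. We claim that
\begin{equation}\label{eq:key}
z_d+m_k\ge Q_b-Q_k\quad\text{for all }k<b.
\end{equation}
Where $\lambda_b\le Q_k$, this follows from \eqref{eq:m}. Where $\lambda_b>Q_k$, convexity gives $G(Q_k)\le(Q_k/\lambda_b)G(\lambda_b)\le\bar sQ_k$. Then \eqref{eq:yz}, \eqref{eq:E}, and the induction hypothesis yield
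\begin{align*}
z_d+m_k&=\bar s\,(PE_k+\lambda_b)+(1-\bar s)P(E_k+y_{d-1})-G(Q_k)\\
&\ge\bar sQ_b+(1-\bar s)(Q_b-Q_k)-\bar sQ_k=Q_b-Q_k.
\end{align*}
This proves \eqref{eq:key}. Where $\ell>0$, the index $k$ from \eqref{eq:loss} satisfies $D\ell\le Q_b-Q_k-Dm_k\le z_d$, because $m_k\ge0$. Thus $\ell\le z_d/D$ in every state. With $\beta=1-1/D$, we obtain
\begin{equation}\label{eq:recursion}
y_d\ge\eta_b+\beta z_d=\eta_b+\beta\bar c+\beta(1-\bar s)Py_{d-1}\ge0.
\end{equation}
Finally, \eqref{eq:drift}, \eqref{eq:yz}, and \eqref{eq:key} give
\[
y_d+E_k=Q_{k,b}+\Phi_k-R_d\ge PE_k+P\Phi_b-R_d-G(Q_k)=m_k+z_d\ge Q_b-Q_k,
\]
which completes the induction.

\emph{Step 3: summation.} Start packet $b$ in state $i$ at time $0$, and let $\tau\le D$ be its number of attempts. Iterating \eqref{eq:recursion} gives
\[
y_D(i)\ge\Ebb\sum_{t=0}^{\tau-1}\big(\beta^t\eta_b+\beta^{t+1}\bar c(i_t)\big).
\]
Since $\beta^t$ decreases in $t$,
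\[
\sum_{t<\tau}\beta^t\eta_b\ge\frac{\tau}{D}\sum_{t<D}\beta^t\eta_b=\tau(1-\beta^D)\frac{h_b}2\ge\frac{\tau h_b}{\kappa}.
\]
Also $\beta^{t+1}\ge\beta^D\ge(3/4)^4>1/\kappa$. The expected holding and excess power cost of packet $b$ is therefore at most $\kappa y_D(i)=\kappa(\Phi_b(i)-R_D(i))$. In expectation, these bounds telescope over $b$ to $\kappa\sum_i\nu_i\Phi_B(i)$. Proposition~\ref{prop:lower} finishes the proof.
\end{proof}

It remains to count the drops. Let $n_q$ and $n^*$ be the expected numbers of drops under $\pi_q$ and under the optimal policy.

\begin{proposition}\label{prop:drops}
For every $q_0>0$, $\ \frac1{q_0}\int_0^{q_0}n_q\,dq\le n^*+W/q_0$.
\end{proposition}
\begin{proof}
Run both policies on the same interference path. Let $U_t$ be independent uniform variables, and let an attempt with power $p$ in slot $t$ succeed when $U_t\le s(p,i_t)$. Call slot $t$ \emph{cheap} if $U_t\le s(p_q(i_t),i_t)$. While its buffer is non-empty, $\pi_q$ delivers a packet in every cheap slot. Suppose that the optimal policy uses $T$ slots and that $X$ of its packets leave in slots that are not cheap.

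We claim that $\pi_q$ drops at most $X$ packets. The first $T$ slots include at least $B-X$ cheap ones, so the claim holds if $\pi_q$ is active in all of these $T$ slots. Otherwise $\pi_q$ finishes first. Each packet that it drops then occupies $D$ consecutive slots among the first $T$, none of them cheap. These windows are disjoint, and the optimal policy has a departure in each of them. This proves the claim.

If $p_t$ is the power used by the optimal policy, it follows that
\begin{equation}\label{eq:nq}
n_q\le\Ebb X\le n^*+\Ebb\sum_{t<T}\big(s(p_t,i_t)-s(p_q(i_t),i_t)\big)^+.
\end{equation}
Fix $p$ and $i$, and let $g(q)=\max_{p'\in\Pcal}\{q\,s(p',i)-c(p')\}$. This function is convex, $g(0)=0$, and $g'(q)=s(p_q(i),i)$ almost everywhere. As $g'$ is non-decreasing, there is $u\in[0,q_0]$ such that
\[
\int_0^{q_0}\big(s(p,i)-s(p_q(i),i)\big)^+dq=u\,s(p,i)-g(u)\le c(p).
\]
Integrating \eqref{eq:nq} over $q$ gives the result.
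\end{proof}

\begin{theorem}\label{thm:main}
For every instance of the model in Section~\ref{sec:model},
\[
\Jbl\ \le\ \kappa(H+W)+L+\sqrt{2B\Cd W}\ \le\ \frac{2e}{e-1}\,\Jopt+\sqrt{2B\Cd\Jopt}.
\]
If $\Cb(1)+\Cp(p)\ge s(p,i)\Cd$ for all $p$ and $i$, then also $\Jbl\le(\kappa+1)\Jopt$.
\end{theorem}
\begin{proof}
The definition of the floor gives $c(p_q(i))\le q\,s(p_q(i),i)\le q\,s(\pi_q(b,i),i)$. The expected cost of the floor is thus at most $q$ times the expected number of deliveries. By Proposition~\ref{prop:upper}, the total cost of $\pi_q$, and hence $\Jbl$, is at most
\begin{equation}\label{eq:total}
\kappa(H+W)+qB+\Cd n_q.
\end{equation}
Averaging over $q\in(0,q_0)$ and using Proposition~\ref{prop:drops},
\[
\Jbl\le\kappa(H+W)+L+\frac{q_0B}2+\frac{\Cd W}{q_0}.
\]
Taking the infimum over $q_0>0$ proves the first statement.

Under the additional hypothesis, $H+W$ is at least $\Cd$ times the expected number of deliveries, so $\Jopt\ge B\Cd$. Now use $n_q\le B$ in \eqref{eq:total} and let $q\to0$.
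\end{proof}

The additional hypothesis says that every interference state, if held fixed, puts every packet in the give-up regime. The cost parameters in the performance evaluation of \cite{MB}, namely $\Cb(b)=b$ and $\Cd=1$, satisfy it.

\subsection{Sharpness of the Square-Root Term}

The examples below have $\Cp(p)=p$ and two kinds of interference state. In a \emph{dead} state every attempt fails. In an \emph{offer of price $r$}, an attempt succeeds if and only if $p\ge r$, and we say that such a power \emph{accepts} the offer.

\begin{proposition}\label{prop:sqrt}
For every $K\ge0$ and $0\le\alpha<2$, there is an instance with $B=1$ for which $\Jbl>K\Jopt+\sqrt{\alpha B\Cd\Jopt}$.
\end{proposition}
\begin{proof}
Take $D\ge2$, $0<\epsilon<1/D$, $\Cb\equiv0$, $\Cd=1$, and $\Pcal=\{0,\epsilon,\dots,(D-1)\epsilon\}$. The interference moves deterministically through the states $2D-2,\dots,1,0,-1$ and then stays at $-1$. State $j\in\{0,\dots,D-1\}$ is an offer of price $j\epsilon$, and the other states are dead. The initial state is $m+D-1$, where $m$ takes each of the values $1,\dots,D-1$ with probability $\epsilon$ and is otherwise $0$.

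The last attempt takes place in state $m$. Accepting only at that attempt shows that $\Jopt\le\epsilon^2D(D-1)/2$. For a blind policy, let $j$ be the largest offer state that it accepts. The policy pays at least $j\epsilon$ if $m\le j$, and it drops the packet if $m>j$. Its cost is at least
\[
j\epsilon(1-D\epsilon)+(D-1-j)\epsilon\ge(D-1)\epsilon(1-D\epsilon).
\]
Choose $D$ with $2(D-1)/D>\alpha$, and then take $\epsilon$ small.
\end{proof}

The dependence on $B$ is also of the right order. With $B$ packets, the example in Proposition~\ref{prop:harder} has $\Jbl=BS$ and $\Jopt=BS^{2-1/D}$. As $D\to\infty$, we get $\sqrt{B\Cd\Jopt}\to\Jbl$, while $\Jopt/\Jbl\to S$ can be arbitrarily small.

\subsection{The Exact Ratio for One Packet without Drop Costs\label{ssec:single}}

When $\Cd=0$, Theorem~\ref{thm:main} is a constant-factor guarantee. For one packet we can identify the best factor.

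\begin{definition}
For a chain $0=r_0<r_1<\dots<r_n\le1$, let
\begin{equation}\label{eq:chain}
f_0=0,\qquad f_j=\frac{r_j+r_{j-1}f_{j-1}}{1-r_j+r_{j-1}},
\end{equation}
where $1/0=\infty$. Let $f(r)$ be the infimum of $f_n$ over all chains that end at $r$, with $f(0)=0$. Set $\gamma=1/f(1)$.
\end{definition}

The function $f$ is finite on $[0,1]$. Extending a chain by one point gives
\begin{equation}\label{eq:f}
(1-r+\theta)f(r)\le r+\theta f(\theta),\qquad 0\le\theta<r\le1.
\end{equation}
Multiplying a chain by $t\in(0,1]$ multiplies each $f_j$ by at most $t$, by induction on $j$. Hence $f(tr)\le tf(r)$, and $f$ is non-decreasing.

\begin{proposition}\label{prop:gamma}
$0.372<\gamma\le0.375$.
\end{proposition}
\begin{proof}
The chain $(0,\,0.1,\,0.2,\,0.35,\,0.6,\,1)$ has $f_5<2.685$, which gives the lower bound.

For the upper bound, let $g(r)=3r/(3-2r)$. For $0\le\theta<r\le2/3$, the inequality $(1-r+\theta)g(r)\le r+\theta g(\theta)$ is equivalent to
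\[
\theta^2-(r+2r^2/9)\theta+r^2/3\ge0.
\]
This holds because $(1+2r/9)^2\le(31/27)^2<4/3$. By induction along chains, $f\ge g$ on $[0,2/3]$. Now $f(1)=\inf_{0<\theta<1}\{1/\theta+f(\theta)\}$. For $\theta\le2/3$, the expression is at least $2/3+1/g(\theta)+g(\theta)\ge8/3$. For $\theta>2/3$, scaling gives $f(\theta)\ge\frac32\theta f(2/3)\ge1.8\,\theta$, and the expression is at least $2\sqrt{1.8}>8/3$.
\end{proof}

\begin{theorem}\label{thm:single}
If $B=1$ and $\Cd=0$, then $\Jbl\le(1+\gamma)\Jopt$ for every Markov channel and every $D$. No smaller constant has this property.
\end{theorem}
\begin{proof}
For the upper bound, we freeze the residual deadline of the optimal policy at a random value. If $h_1=0$, both costs vanish, so we scale to $h_1=1$.

\emph{Step 1: frozen policies.} Let $\psi_i(v)=\min_{p\in\Pcal}\{c(p)+(1-s(p,i))v\}$ for $v\ge0$. This function is concave and non-decreasing, with $\psi_i(0)=0$. For real $x\ge0$ define
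\[
V_x(i)=x\quad(x\le1),\qquad V_x(i)=1+\psi_i(v_{x-1}(i))\quad(x>1),\qquad v_x=PV_x.
\]
These functions are continuous and non-decreasing in $x$, and $V_D(i)=\Jcal(1,D,i)$. Let $\pi^x$ be the blind policy that uses the largest minimizer in $\psi_i(v_x(i))$. Its failure probability $a_x(i)$ is the right derivative of $\psi_i$ at $v_x(i)$. In particular, $a_x(i)$ is non-increasing and right-continuous in $x$.

Given the interference path, draw independent variables $\Theta_t\in[0,\infty]$, $t\ge0$, with $\Pbb(\Theta_t>x)=a_x(i_t)$. We realize all the frozen policies together by letting $\pi^x$ succeed in slot $t$ when $\Theta_t\le x$. Conditionally on $i_t=i$,
\begin{equation}\label{eq:index}
\Ebb\,v_{\min(x,\Theta_t)}(i)=\int_0^xa_u(i)\,dv_u(i)=\psi_i(v_x(i)),
\qquad
\Ebb\big[v_{\Theta_t}(i);\,\Theta_t\le x\big]=c(\pi^x(i)).
\end{equation}
The second identity follows from the first by subtracting $a_x(i)v_x(i)$.

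\emph{Step 2: a pathwise representation.} Let $Z_t=\inf_{u\ge t}(u+1+\Theta_u)$, which is non-decreasing in $t$. We claim that
\begin{equation}\label{eq:rep}
V_x(i)=\Ebb[\min(x,Z_0)\mid i_0=i].
\end{equation}
This is clear for $x\le1$. Suppose it holds for all arguments up to $x-1$. Given $i_0$, the variables $\Theta_0$ and $Z_1$ are independent. The Markov property and \eqref{eq:index} then give
\[
V_x(i)=1+\Ebb[\min(x-1,\Theta_0,Z_1-1)\mid i_0=i],
\]
which is \eqref{eq:rep}. Thus $\Jopt=\Ebb\min(D,Z_0)$.

Let $\mathcal F_t$ be generated by $(i_u,\Theta_u)_{u\le t}$. By \eqref{eq:rep}, $t+1+v_{\Theta_t}(i_t)=\Ebb[Z_t\mid\mathcal F_t]$ on $\{\Theta_t<\infty\}$. Let $\sigma$ be the first $t$ with $\Theta_t\le x$. By the second identity in \eqref{eq:index}, the expected cost of $\pi^x$ is $\Ebb K(x)$, where
\[
K(x)=Z_\sigma\ \text{ if }\sigma<D,\qquad K(x)=D\ \text{ otherwise}.
\]
Fix a path, and put $\theta=\min_{t<D}\Theta_t/D$ and $r=Z_0/D$. For $\xi\ge0$ we have the following facts.
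\begin{enumerate}[(i)]
\item If $\xi<\theta$, then $K(D\xi)=D$.
\item If $\xi\ge\theta$, then $K(D\xi)\le D(1+\theta)$, because $\sigma$ is no later than the slot that attains $\theta$.
\item If $r\le1$, then $Z_0$ is attained at some $t<D$ with $\Theta_t<Dr$. Hence $\theta<r$, and $K(D\xi)=Dr$ for all $\xi\ge r$.
\end{enumerate}

\emph{Step 3: averaging.} Choose $\xi\in[0,1]$ independently of the path, with $\Pbb(\xi<u)=F(u)=\gamma f(u-)$ for $0<u\le1$, and put $F(0)=0$. Apply \eqref{eq:f} at $(t\theta,tr)$ and at $(t\theta,1)$, and let $t\uparrow1$. This gives
\[
(1-r+\theta)F(r)-\theta F(\theta)\le\gamma r\quad(\theta<r\le1),
\qquad \theta(1-F(\theta))\le\gamma\quad(\theta\le1).
\]
If $r\le1$, facts (i)--(iii) yield
\[
\Ebb_\xi K(D\xi)/D\le r(1-F(r))+F(r)+\theta(F(r)-F(\theta))\le(1+\gamma)r.
\]
If $r>1$, facts (i) and (ii) yield $\Ebb_\xi K(D\xi)/D\le1+\theta\,\Pbb(\xi\ge\theta)\le1+\gamma$. In both cases $\Ebb_\xi K(D\xi)\le(1+\gamma)\min(D,Z_0)$. Taking expectations over paths shows that some $\pi^x$ costs at most $(1+\gamma)\Jopt$.

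\emph{Step 4: sharpness.} Fix a chain with $r_n=1$ and $n\ge2$. Take $D\ge2$, $\Cb(1)=1$, $\Cp(p)=p$, and $\Pcal=\{Dr_0,\dots,Dr_{n-1}\}$. The interference follows a deterministic path through states $o_n,\dots,o_1,o_0$, with $o_{j-1}$ exactly $D-1$ steps after $o_j$, and then stays at $o_0$. For $0<j<n$, state $o_j$ is an offer of price $Dr_j$. All other states are dead. The initial state is $o_j$ with probability $\nu_j>0$, $1\le j\le n$, where
\[
\nu_j(1-r_j+r_{j-1})=\nu_{j+1}r_j\qquad(1\le j<n).
\]
With these weights, any numbers $\chi_0,\dots,\chi_n$ satisfy
\begin{equation}\label{eq:telescope}
\sum_{j=1}^n\nu_j\big[(1-r_j+r_{j-1})\chi_j-r_{j-1}\chi_{j-1}\big]=\nu_nr_{n-1}\chi_n.
\end{equation}
Let $A=\sum_j\nu_jr_j$. Taking $\chi_j=f_j$ and using \eqref{eq:chain} shows that $A=\nu_nr_{n-1}f_n$.

The optimal cost from $o_j$ is at most $1+Dr_j$, so $\Jopt\le1+DA$. Given a blind policy, let $\chi_j$ be $1$ if its attempt in $o_j$ fails and $0$ otherwise. In particular $\chi_n=1$. Its cost from $o_j$, divided by $D$, is at least
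\[
(1-\chi_j)r_j+\chi_j+\chi_j(1-\chi_{j-1})r_{j-1}\ \ge\ r_j+(1-r_j+r_{j-1})\chi_j-r_{j-1}\chi_{j-1}.
\]
By \eqref{eq:telescope}, $\Jbl\ge D(A+\nu_nr_{n-1})=DA(1+1/f_n)$. Let $D\to\infty$, and then take the supremum over chains.
\end{proof}

The random initial states in Proposition~\ref{prop:sqrt} and Step~4 are not essential. One can start in an extra dead state whose transition law is $\nu$, and increase the deadline by one. This adds $h_1$ to both costs and changes neither conclusion.

\section{Conclusions\label{sec:conclusions}}

We have measured the value of the residual deadline in power control with HOL deadlines. On memoryless channels, ignoring it costs at most a factor of about $1.114$ when the optimal policy gives up, and can cost an unbounded factor when the optimal policy tries harder. On every Markov channel, the loss is at most a universal factor plus the term $\sqrt{2B\Cd\Jopt}$, whose coefficient is sharp. For a single packet with no drop cost, channel memory raises the exact worst-case ratio from $1/w_*\approx1.114$ to $1+\gamma\approx1.37$. For arbitrary $B$ and $\Cd=0$, our results place the worst-case ratio between $1+\gamma$ and $2e/(e-1)$, and its exact value remains open.

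\end{document}
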